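\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Periodic tubes as waveguides]{Periodic tubes as waveguides: obstructions to Schr\"odinger observability on convex polyhedra}
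\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Schr\"odinger equation on a convex polyhedron is known to be observable from every neighborhood of the singular set of the boundary. We show that this region cannot in general be reduced, because a periodic billiard tube can confine waves as if its open side were a Dirichlet wall. Translate some faces outward with a parameter $s$. Consider a tube that reflects only on the fixed faces, touches no intersection of two fixed faces, and is nowhere parallel to a moving face. Assume that its holonomy has finite order or that the dimension is three. For almost every $s$, along an explicit sequence of frequencies $k$, the spectral measure of each Dirichlet mode of the tube concentrates at distance $k^{-\beta+o(1)}$ from the energy of that mode. Here $\beta=1/2$ for finite holonomy and $\beta=2/5$ for an irrationally twisted tube. Consequently, for almost every height in an explicit range, a frustum of the regular tetrahedron is not observable from a certain neighborhood of its singular set minus one point. In every dimension $d\geq3$ there are convex polyhedra that are not observable from a neighborhood of their $(d-3)$-skeleton.
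\end{abstract}

\maketitle

\section{Introduction}

Let $P\subset\R^d$, $d\geq2$, be a bounded open convex polyhedron, and consider
\begin{equation}\label{eq:schr}
i\partial_tu+\Delta u=0\ \text{ in }\R\times P,\qquad u|_{\R\times\partial P}=0,\qquad u(0)=u_0\in L^2(P).
\end{equation}
The equation is \emph{observable} from an open set $\omega\subset P$ in time $T$ if all solutions satisfy
\begin{equation}\label{eq:obs}
\norm{u_0}_{L^2(P)}^2\leq C\int_0^T\norm{u(t)}_{L^2(\omega)}^2\,dt.
\end{equation}
It is \emph{null controllable} if every $u_0$ can be brought to zero at time $T$ by a source term in $L^2((0,T)\times\omega)$. The two properties are equivalent by the Hilbert Uniqueness Method \cite{Lions}. This paper is about the sets $\omega$ for which they fail.

On smooth domains the geometric control condition is sufficient for observability \cite{Lebeau}, but in flat geometry much less may be enough. On a torus or a rectangular box every nonempty open set works \cite{Jaffard,Komornik}. For a general polyhedron the known control regions surround the \emph{singular set} $\cS$, the $(d-2)$-skeleton of $\partial P$. Hassell--Hillairet--Marzuola \cite{HHM} proved that every neighborhood of $\cS$ carries a fixed proportion of the mass of every eigenfunction of a polygon. Ceki\'c--Georgiev--Mukherjee \cite{CGM} proved the same for convex polyhedra. Using the method of Burq--Zworski \cite{BZ}, Qu--Duan \cite{QD} obtained \eqref{eq:obs} from such neighborhoods, for large $T$ and regular data.

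These results leave open how much of $\cS$ is needed. In $\R^3$, for instance, would a neighborhood of the vertices do, as it does in the plane? The natural obstruction is a tube of parallel billiard trajectories that avoids $\omega$. However, a plane wave cut off to a tube is only a quasimode with error $O(1)$. Such quasimodes exist on the torus too, and they do not contradict \eqref{eq:obs}. One needs a mechanism that stops the wave from spreading through the side of the tube.

For polygons, Bogomolny--Schmit \cite{BS,Bog} proposed such a mechanism on physical grounds. Repeated diffraction at the vertices bordering a periodic strip should act as a Dirichlet condition, producing what they call superscars. The same effect underlies the open resonators of Fox--Li \cite{FL} and Weinstein \cite{Wein}, and quantum Zeno dynamics \cite{FPSS}. In those models the wave that leaks out is lost. In a closed billiard it comes back, and at frequency $k$ it can undergo about $k$ reflections in unit time, far beyond the reach of geometric optics. The rigorous superscarred quasimodes of Friedland--Uebersch\"ar \cite{FU} have error bounds that grow with the energy. We prove the Dirichlet effect, with its exact spectral scale, for almost every member of a family of polyhedra. The result includes the irrationally twisted tubes of \cite{GKT,CGM}, which have no planar analogue.

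Fix distinct unit vectors $\nu_i$, real numbers $h_i$ and speeds $c_i\geq0$. Let
\begin{equation}\label{eq:family}
P_s=\{z\in\R^d:\ \nu_i\cdot z<h_i+c_is\ \text{ for all }i\},
\end{equation}
where there are finitely many indices $i$, and $s$ ranges over an open interval on which $P_s$ is bounded and nonempty. By a \emph{face} we mean a closed face $F_i$ of dimension $d-1$. It is \emph{fixed} if $c_i=0$ and \emph{moving} otherwise.

Let $\gamma$ be a periodic trajectory in $P_s$ that avoids $\cS$. After unfolding, $\gamma$ lies in a maximal tube $\Omega\times\R$, with $\Omega\subset\R^{d-1}$ convex. The tube passes through reflected copies $\sigma_jP_s$, $j\in\Z$. It is invariant under a motion $(x,y)\mapsto(Rx,y+L)$ that corresponds to $p$ reflections; see Section~\ref{sec:tubes}. We call $R\in O(d-1)$ the \emph{holonomy}. Let $\cT\subset\overline{P_s}$ be the folded image of $\overline\Omega\times\R$, and call the image of $\partial\Omega\times\R$ the \emph{wall}. The tube is \emph{admissible} if
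\begin{enumerate}[label=(A\arabic*),nosep]
\item $\gamma$ reflects only on fixed faces;
\item no point of $\cT$ lies on two fixed faces;
\item no segment of $\gamma$ is parallel to a moving face.
\end{enumerate}
Condition (A2) holds whenever the fixed faces are pairwise disjoint. So the tube of any periodic trajectory in any convex polyhedron becomes admissible after a slight bevel of the singular set by planes in general position, with the bevels as moving faces.

We treat two types of tube, each with an exponent $\beta$ and a sequence of integers $n\to\infty$:
\begin{enumerate}[label=(\alph*),nosep]
\item $R$ has finite order. Then $\beta=1/2$ and $n=2^l$, $l\geq1$.
\item $d=3$ and $R$ is a rotation by an angle $\theta\notin\pi\mathbb Q$. Then $\beta=2/5$ and $n=q_l^5$, where the $q_l$ are the denominators of the convergents of $\theta/2\pi$.
\end{enumerate}
For $d\leq3$ every tube is of one of these types. In case (b) the cross-section is a disc.

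A \emph{transverse mode} is a normalized Dirichlet eigenfunction $\varphi$ of $\Omega$, with $-\Delta\varphi=\mu\varphi$, such that $\varphi\circ R=(-1)^pe^{-i\alpha}\varphi$ for some $\alpha\in[0,2\pi)$. Such modes span $L^2(\Omega)$. Extend $\varphi$ by zero and put
\begin{equation}\label{eq:un}
k_n=\frac{2\pi n+\alpha}{L},\qquad E_n=k_n^2+\mu,\qquad
u_n=L^{-1/2}\sum_{j=0}^{p-1}(-1)^j\bigl(\varphi(x)e^{ik_ny}\bigr)\circ\sigma_j .
\end{equation}
Thus $u_n\in L^2(P_s)$ is supported in $\cT$. It is the folded image of a mode, of energy $E_n$, of the waveguide obtained by imposing the Dirichlet condition on $\partial\Omega\times\R$.

\begin{theorem}\label{thm:main}
For almost every $s$, the following holds for every admissible tube in $P_s$ of type \textup{(a)} or \textup{(b)} and every transverse mode. Along the sequence $n$ specified above, $\norm{u_n}_{L^2(P_s)}\to1$ and
\begin{equation}\label{eq:main}
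\bigl\lVert\mathbf 1_{[E_n-n^{-\kappa},\,E_n+n^{-\kappa}]}(-\Delta)\,u_n\bigr\rVert_{L^2(P_s)}\longrightarrow
\begin{cases}1,&\kappa<\beta,\\ 0,&\kappa>\beta,\end{cases}
\end{equation}
where $\Delta$ is the Dirichlet Laplacian of $P_s$. In particular,
\begin{equation}\label{eq:time}
\sup_{|t|\leq n^\kappa}\norm{e^{it\Delta}u_n-e^{-itE_n}u_n}_{L^2(P_s)}\longrightarrow0\qquad\text{for every }\kappa<\beta.
\end{equation}
\end{theorem}

The exponent $1/2$ agrees with Weinstein's formula for the losses of a plane resonator. The exponent $2/5$ comes from the twist. A ray at distance $\delta$ outside a twisted tube makes about $\delta^{-1/2}$ circuits before an edge intercepts it, while a wave needs $k\delta^2$ circuits to spread over that distance. The two numbers agree when $\delta=k^{-2/5}$.

\begin{theorem}\label{thm:nec}
For almost every $s$, the following holds. If \eqref{eq:schr} on $P_s$ is observable, or null controllable, from an open set $\omega$ in some time, then $\omega$ meets every admissible tube of type \textup{(a)} or \textup{(b)}. Moreover, $\overline\omega$ meets the wall of every admissible tube of type \textup{(b)}.
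\end{theorem}

The second assertion parallels the necessary condition on the disc in Anantharaman--L\'eautaud--Maci\`a \cite{ALM}. Here the whispering gallery runs along a curved surface inside a body with flat faces. Finally, we answer the question raised above.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Let $e_1=(1,1,1)$, $e_2=(1,-1,-1)$, $e_3=(-1,-1,1)$, $e_4=(-1,1,-1)$, and consider the frustum
\[
P_s=\{z\in\R^3:\ e_i\cdot z<1\ (1\leq i\leq4),\ \ e_3\cdot z>-s\}.
\]
Let $z_*$ be the midpoint of its edge $\{e_1\cdot z=1,\ e_3\cdot z=-s\}$. For almost every $s\in(3/5,3/2)$ there is a neighborhood of $\cS\setminus\{z_*\}$ from which \eqref{eq:schr} is neither observable nor null controllable in any time.
\item For every $d\geq3$ there are convex polyhedra in $\R^d$ on which both properties fail, in every time, from a neighborhood of the $(d-3)$-skeleton. For $d=3$ such polyhedra are dense among convex bodies in the Hausdorff metric.
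\end{enumerate}
\end{theorem}

\begin{remark}
We do not know whether the exceptional set of parameters is empty. Tubes that reflect on every face, and holonomies of infinite order in dimension $d\geq4$, are not covered. The theorems make no assertion about individual eigenfunctions of $P_s$.
\end{remark}

Section~\ref{sec:prelim} collects the geometry. Section~\ref{sec:avg} deals with the returning wave: we show that the Neumann data of quasimodes on the moving faces largely cancel when averaged over a displacement much shorter than a wavelength. Varying the domain to obtain concentration is an idea of Hassell \cite{Hassell}; see Li--Zworski \cite{LZ} for recent results on bouncing ball modes for almost every parameter. Our estimate is modeled on spectral averaging and on positive commutators in a parameter \cite{SW,Howland}. The new point is to absorb the errors made at the edges by unique continuation at the scale of a wavelength. In Section~\ref{sec:approx} we construct approximate solutions near a tube, with no boundary condition on the moving faces. Section~\ref{sec:proof} combines the two to prove Theorem~\ref{thm:main}, and Section~\ref{sec:control} proves the other theorems.

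\section{Preliminaries}\label{sec:prelim}

\subsection{Periodic Tubes}\label{sec:tubes}

The following description is standard \cite{GKT,CGM}. Let $\gamma$ be a periodic trajectory in $P$ that avoids $\cS$. Let $(i_j)_{j\in\Z}$ list the faces it hits, and let $p$ be the least period of this itinerary. Write $\rho_i$ for the reflection in $F_i$, and set
\[
\sigma_0=\mathrm{id},\qquad\sigma_j=\sigma_{j-1}\rho_{i_j},\qquad g=\sigma_p,\qquad K=\bigcup_{j\in\Z}\sigma_j\overline P .
\]
Then $\sigma_{j+p}=g\sigma_j$. The copies $\sigma_{j-1}\overline P$ and $\sigma_j\overline P$ share the \emph{aperture} $\sA_j=\sigma_jF_{i_j}$.

The trajectory unfolds to a line $\ell$ that crosses every aperture. Any line with this property stays at bounded distance from $\ell$, and so is parallel to it. This applies to $g\ell$. In coordinates $(x,y)\in\R^{d-1}\times\R$ with $y$ along $\ell$, the map $g$ is therefore an isometry in $x$ and a translation in $y$. Let $D_j$ be the projection of $\sA_j$ to $\R^{d-1}$, and let
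\[
\Omega=\operatorname{int}\bigcap_{j\in\Z}D_j .
\]
This convex set is nonempty, since $\gamma$ stays away from $\cS$. The isometry in $x$ fixes its centroid. Placing the origin at a fixed point in $\Omega$, we get $g(x,y)=(Rx,y+L)$ and $D_{j+p}=RD_j$. In case (b), $\Omega$ is the disc of radius $a=\min_j\dist(0,\partial D_j)$.

The hyperplane of $\sA_j$ is the graph $y=y_j(x)$ of an affine function, and
\begin{equation}\label{eq:slab}
\sigma_j\overline P\subset\{y_j(x)\leq y\leq y_{j+1}(x)\}.
\end{equation}
For $x\in\overline\Omega$, the segment $\{x\}\times[y_j(x),y_{j+1}(x)]$ lies in $\sigma_j\overline P$. Applying $\sigma_j^{-1}$ to these segments defines a $1$-Lipschitz folding map $\sF:\overline\Omega\times\R\to\overline P$, whose image is $\cT$. We shall use the following consequence of convexity.
\begin{equation}\label{eq:ends}
\text{A face of any dimension that meets a segment in $\overline P$ contains one of its endpoints.}
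\end{equation}

\subsection{Almost Periodic Modes}

Call a function $\psi$ on $\R^d$ \emph{equivariant} if $\psi\circ g=(-1)^p\psi$, and put
\[
\cJ\psi=\sum_{j=0}^{p-1}(-1)^j\,\psi\circ\sigma_j .
\]
The summand is $p$-periodic in $j$, and $\cJ$ commutes with $\Delta$. We say that a function $f$ on $\R^{d-1}$ belongs to the \emph{sector} $\alpha$ if $f\circ R=(-1)^pe^{-i\alpha}f$. Only countably many sectors are nontrivial. For $f$ in the sector $\alpha$, the function $f(x)e^{ik_ny}$ is equivariant, and
\begin{equation}\label{eq:fold}
\norm{\cJ(fe^{ik_ny})}_{L^2(P)}\leq C\norm{f}_{L^2(\R^{d-1})}.
\end{equation}

\begin{lemma}\label{lem:norm}
The functions \eqref{eq:un} satisfy $\norm{u_n}_{L^2(P)}\to1$.
\end{lemma}

\begin{proof}
The sets $\sigma_jP\cap(\Omega\times\R)$, $0\leq j<p$, form a fundamental domain for $g$ up to a null set. So the squared norms of the summands of $u_n$ add up to $1$. Two summands that oscillate in different directions are asymptotically orthogonal, by the Riemann--Lebesgue lemma. If the summands $j\neq j'$ oscillate in the same direction, the corresponding parts of the open tube are disjoint in $P$. Otherwise the trajectory through a common point would show that the itinerary has period $|j-j'|<p$.
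\end{proof}

\subsection{Moving the Faces}\label{sec:move}

Each vertex of $P_s$ is the intersection of $d$ of the defining hyperplanes, and such an intersection is an affine function of $s$. The combinatorics of $P_s$ is thus determined by the signs of finitely many affine functions of $s$. It is locally constant outside a finite set. Fix $s_0$ outside this set, and discard the redundant inequalities in \eqref{eq:family}. Let $J_0$ be a small compact interval centered at $s_0$. All constants below are uniform for parameters in $J_0$. Write $M_s$ for the union of the moving faces of $P_s$.

Each vertex $v$ has a velocity $Z_v$, with $\nu_i\cdot Z_v=c_i$ whenever $v\in F_i$. Choose cutoffs $\chi_v\in C_c^\infty(\R^d)$ with sum $1$ near $\overline{P_{s_0}}$, such that $\chi_v$ vanishes near every face not containing $v$. The vector field $Z=\sum_v\chi_vZ_v$ satisfies
\begin{equation}\label{eq:Z}
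\nu_i\cdot Z=c_i\quad\text{near }F_i .
\end{equation}
Its flow $\Phi_t$ therefore maps $P_s$ onto $P_{s+t}$, face by face, for $s$ and $s+t$ near $s_0$.

Suppose now that $P_{s_0}$ has an admissible tube. By (A1), the maps $\sigma_j$, the functions $y_j$, and $R$ and $L$ do not depend on $s$. We keep the same coordinates for all $s\in J_0$ and write $\Omega_s$, $D_j(s)$ and $K_s$ for the sets defined above.

\begin{lemma}\label{lem:geom}
If $J_0$ is small enough, there are $r_0>0$ and an $R$-invariant bounded neighborhood $\cO$ of $\bigcup_{s\in J_0}\overline{\Omega_s}$ such that, for $s\leq s'$ in $J_0$:
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item $B(0,r_0)\subset\Omega_s\subset\Omega_{s'}\subset(1+C(s'-s))\Omega_s$;
\item if $\psi$ is continuous, equivariant and supported in $\cO\times\R$, then $\cJ\psi$ vanishes on the fixed faces of $P_s$;
\item $\dist(x,D_j(s))\leq C|y-y_j(x)|$ for all $j\in\Z$ and all $(x,y)\in K_s$ with $x\in\cO$.
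\end{enumerate}
\end{lemma}

\begin{proof}
The set $D_j(s)$ is defined by linear inequalities that are strict at $x=0$, with right sides affine and nondecreasing in $s$. Up to powers of $R$ there are only $p$ such sets. This gives (1).

By (A2), $y_{j+1}-y_j>0$ on $\overline{\Omega_{s_0}}$. By (A2) and \eqref{eq:ends}, if $F_i$ is fixed and $i\notin\{i_j,i_{j+1}\}$, then $\sigma_jF_i$ is disjoint from $\overline{\Omega_{s_0}}\times\R$. By compactness and periodicity, both statements persist uniformly over a slightly dilated copy $\cO$ of $\Omega_{s_0}$, and for $s$ near $s_0$.

Let $z$ lie in a fixed face $F_i$. The terms of $\cJ\psi(z)$ with $i\notin\{i_j,i_{j+1}\}$ vanish. The others form disjoint pairs $\{j-1,j\}$, modulo $p$, with $i_j=i$. Each pair cancels because $\sigma_jz=\sigma_{j-1}z$. This proves (2).

For (3), let $z=(x,y)\in\sigma_l\overline{P_s}$. If $l\notin\{j-1,j\}$, then $|y-y_j(x)|$ is bounded below, by \eqref{eq:slab}, and the claim follows. If $l\in\{j-1,j\}$, write $z$ as a convex combination of the vertices of $\sigma_l\overline{P_s}$. The vertices outside $\sA_j$ have total weight at most $C|y-y_j(x)|$. Hence $\dist(z,\sA_j)\leq C|y-y_j(x)|$.
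\end{proof}

\section{An Averaged Boundary Estimate}\label{sec:avg}

Tubes play no role in this section. We use $\partial_\nu$ for the outward normal derivative, and inner products are linear in the first argument. On a bounded convex domain the Dirichlet Laplacian has domain $H^2\cap H_0^1$, and
\begin{equation}\label{eq:H2}
\norm{D^2w}_{L^2}\leq\norm{\Delta w}_{L^2},\qquad w\in H^2\cap H^1_0;
\end{equation}
see \cite[Chapter~3]{Grisvard}.

\begin{proposition}\label{prop:avg}
Fix $0<\varepsilon<1$. Let $k$ be large, $0<\tau\leq k^{-1-\varepsilon}$ and $k^{-1}\leq\Gamma\leq1$. Let $I=[s_1,s_2]\subset J_0$ have length $\tau$, let $\norm{G}_{L^2(P_{s_2})}\leq1$, and put
\begin{equation}\label{eq:us}
u_s=\Gamma\,(-\Delta_{P_s}-k^2-i\Gamma)^{-1}(G|_{P_s}),\qquad s\in I .
\end{equation}
Then, for every $\Psi\in C^1(\R^d)$,
\[
\Bigl|\frac1\tau\int_I\int_{M_s}\partial_\nu u_s\,\overline\Psi\,dS\,ds\Bigr|
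\leq C_\varepsilon\Bigl(\frac\Gamma\tau\Bigr)^{1/2}\sup_{s\in I}\Bigl(\norm{\Psi}_{L^2(M_s)}+\tau\norm{\nabla\Psi}_{L^2(M_s)}\Bigr).
\]
\end{proposition}

For a single $s$, the natural size of $\partial_\nu u_s$ is $k$. So the average gains almost a factor $k^{1/2}$ when $\tau=k^{-1-\varepsilon}$.

Translate the parameter so that $s_1=0$. Write $P=P_0$, $M=M_0$, and
\[
P^{[A]}=\{z\in P:\ \dist(z,M)<A/k\}.
\]
We first show that, up to a small power of $k$, the Neumann data on $M$ control a solution within a wavelength of $M$, even near the edges.

\begin{lemma}\label{lem:uc}
For $A\geq1$ and $\eta>0$ there are $A'$ and $C$ such that, for large $k$ and $W\in H^2\cap H_0^1(P)$,
\[
\norm{W}_{H^2(P^{[A]})}\leq Ck^\eta\Bigl(k^{1/2}\norm{\partial_\nu W}_{L^2(M)}+\norm{(\Delta+k^2)W}_{L^2(P^{[A']})}\Bigr)+Ck^{-1}\norm{W}_{L^2(P)} .
\]
\end{lemma}

\begin{proof}
Put $V(z)=W(z/k)$ on $kP$. Call $z_0\in kM$ \emph{good} if $kP\cap B(z_0,1)$ is a half-ball. Every point of $kM$ is within a bounded distance of a good point. So, for some $A_1\geq1$, the set $kP^{[A]}$ is covered by balls of radius $A_1$ centered at a $1$-separated set of good points. Take one of these as the origin, and let $B_r=B(0,r)\cap kP$. By scaling and bounded overlap it suffices to prove
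\begin{equation}\label{eq:ucloc}
\norm{V}_{H^2(B_{A_1})}\lesssim k^\eta\Bigl(\norm{\partial_\nu V}_{L^2(kM\cap B(0,1))}+\norm{(\Delta+1)V}_{L^2(B_{A'})}\Bigr)+k^{-3}\norm{V}_{L^2(B_{A'})} .
\end{equation}
By Caccioppoli's inequality, and \eqref{eq:H2} applied to a cutoff of $V$, we may replace the left side by $\norm{V}_{L^2(B_{2A_1})}$.

Add a variable $t$, and let $\mathfrak B_r$ be the intersection of $kP\times\R$ with the ball of radius $r$ about the origin in $\R^{d+1}$. These sets are convex. On $\mathfrak B_{A'}$ write $e^tV=v_0+v_1$, where $v_1\in H_0^1(\mathfrak B_{A'})$ solves $\Delta v_1=e^t(\Delta+1)V$. By \eqref{eq:H2},
\[
\norm{v_1}_{H^2}\lesssim\norm{(\Delta+1)V}_{L^2(B_{A'})},
\]
and the same bound holds for $\partial_\nu v_1$ on the flat part of $\partial\mathfrak B_1$. The function $v_0$ is harmonic and vanishes on $\partial(kP)\times\R$. Let $\Lambda(r)=\norm{v_0}_{L^2(\mathfrak B_r)}$, and let $b$ be the $L^2$ norm of $\partial_\nu v_0$ on the flat part of $\partial\mathfrak B_1$. We may assume $v_0\neq0$, and we use two classical facts.

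The first is H\"older stability of the Cauchy problem in a half-ball \cite{ARRV}. There is $\vartheta\in(0,1)$, depending only on $d$, such that
\begin{equation}\label{eq:cauchy}
\Lambda(1/2)\lesssim b^\vartheta\Lambda(1)^{1-\vartheta}.
\end{equation}
The second is that $\log\Lambda$ is a convex function of $\log r$, by the monotonicity of the frequency in convex domains \cite{AEK}. To recall why, let $D(r)=\int_{\mathfrak B_r}|\nabla v_0|^2$, and let $H(r)$ be the integral of $|v_0|^2$ over the spherical part of $\partial\mathfrak B_r$. Then $H'=dH/r+2D$. In Rellich's identity the flat part of the boundary has a favorable sign, because $z\cdot\nu\geq0$ there. Thus $rD'\geq(d-1)D+2r\int|\partial_rv_0|^2$. By the Cauchy--Schwarz inequality, $rD/H$ increases, so $H$ is log-convex in $\log r$. By H\"older's inequality, so is $\Lambda(r)^2=r\int_0^1H(tr)\,dt$.

It follows that
\[
\Lambda(3A_1)\leq\Lambda(1/2)^{1-\zeta}\Lambda(A')^\zeta,\qquad\zeta=\frac{\log(6A_1)}{\log(2A')}.
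\]
Insert \eqref{eq:cauchy}, use $\Lambda(1)\leq\Lambda(3A_1)$, and solve for $\Lambda(3A_1)$. This gives
\[
\Lambda(3A_1)\lesssim b^{1-\zeta'}\Lambda(A')^{\zeta'}\leq k^{3\zeta'/(1-\zeta')}\,b+k^{-3}\Lambda(A'),\qquad\zeta'=\frac{\zeta}{\zeta+\vartheta(1-\zeta)}.
\]
Since $\zeta'\to0$ as $A'\to\infty$, we can make the exponent of $k$ smaller than $\eta$. Adding back $v_1$ proves \eqref{eq:ucloc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Put $f_s=(\Delta+k^2)u_s$ on $P_s$, so that $\norm{u_s}\leq1$ and $\norm{f_s}\leq2\Gamma$. The functions $w_s=u_s\circ\Phi_s$ lie in $H^2\cap H_0^1(P)$ and satisfy
\begin{equation}\label{eq:ws}
\norm{w_s}_{H^2}\lesssim k^2,\qquad(\Delta+k^2)w_s=f_s\circ\Phi_s+Q_sw_s .
\end{equation}
Here $Q_s$ is a second order operator with coefficients smooth in $(s,z)$, and $Q_0=0$. The resolvent equation, pulled back to $P$, shows that $s\mapsto w_s$ is continuous in $H^2$.

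For a subinterval $I'\subset I$ and $\xi\in\R$, let
\[
W=W(I',\xi)=\int_{I'}e^{-i\xi s}w_s\,ds,\qquad
X=\sup_{I',\xi}\norm{\partial_\nu W}_{L^2(M)},\qquad
Y_A=\sup_{I',\xi}\norm{W}_{H^2(P^{[A]})}.
\]
The supremum over subintervals lets us insert a $C^1$ family of operators $B_s$, because integration by parts gives
\begin{equation}\label{eq:abel}
\int_{r_1}^{r_2}e^{-i\xi s}B_sw_s\,ds=B_{r_2}W([r_1,r_2],\xi)-\int_{r_1}^{r_2}B_s'\,W([r_1,s],\xi)\,ds .
\end{equation}
Our aim is the bound $X^2\lesssim\tau\Gamma$.

\smallskip\noindent\emph{Step 1: the boundary layer.}
By \eqref{eq:ws} and \eqref{eq:abel},
\[
\norm{(\Delta+k^2)W}_{L^2(P^{[A]})}\lesssim\tau\Gamma+\tau Y_A .
\]
Also $k^{-1}\norm{W}_{L^2(P)}\lesssim\tau\Gamma$. Lemma~\ref{lem:uc} with $\eta=\varepsilon/4$ therefore gives
\[
Y_A\lesssim k^{\varepsilon/4}(k^{1/2}X+\tau\Gamma)+k^{-1}Y_{A'} .
\]
Apply this three times, starting from $A=1$, and finish with the trivial bound $Y_A\lesssim\tau k^2$. We obtain
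\begin{equation}\label{eq:Y}
Y_1\lesssim k^{\varepsilon/4}(k^{1/2}X+\tau\Gamma).
\end{equation}

\smallskip\noindent\emph{Step 2: Green's formula for two parameters.}
Extend $u_s$ and $f_s$ by zero, and set
\[
\mathcal Q(s,s')=\langle f_s,u_{s'}\rangle-\langle u_s,f_{s'}\rangle=-\overline{\mathcal Q(s',s)}.
\]
If $s<s'$, then $P_s\subset P_{s'}$ and $u_{s'}$ vanishes on the fixed faces of $P_s$. Hence
\[
\mathcal Q(s,s')=\int_{M_s}\partial_\nu u_s\,\overline{u_{s'}}\,dS .
\]
Change variables by $\Phi_s$, and let $m_s=\det D\Phi_s$. By \eqref{eq:Z}, on $M$ we have $\partial_\nu w_s=(\partial_\nu u_s)\circ\Phi_s$, and the surface Jacobian is $m_s$. Therefore
\begin{equation}\label{eq:Q}
\frac{\mathcal Q(s,s')}{s-s'}=\langle m_s\partial_\nu w_s,\ T_{s'-s}w_{s'}\rangle_{L^2(M)},\qquad s<s',
\end{equation}
where, for $w\in H^2\cap H^1_0(P)$,
\[
T_rw=-\frac{w\circ\Phi_{-r}}r\Big|_M=\frac1r\int_0^r(Zw)\circ\Phi_{-t}\big|_M\,dt .
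\]
Put $T_0w=Zw|_M$. On a moving face $F_i$ this equals $c_i\partial_\nu w$, with $c_i>0$.

For each moving face, the map $(z,t)\mapsto\Phi_{-t}(z)$ sends $F_i\times(0,\tau)$ injectively into $\overline{P^{[1]}}$, with Jacobian bounded below. Integrating $Z^2w$ along the flow gives
\[
\norm{(Zw)\circ\Phi_{-t}-Zw}_{L^2(M)}\lesssim t^{1/2}\norm{w}_{H^2(P^{[1]})}.
\]
Since $\partial_rT_rw=r^{-1}\bigl((Zw)\circ\Phi_{-r}-T_rw\bigr)$, it follows that for $0<r\leq\tau$,
\begin{equation}\label{eq:T}
\norm{(T_r-T_0)w}_{L^2(M)}+r\norm{\partial_rT_rw}_{L^2(M)}\lesssim r^{1/2}\norm{w}_{H^2(P^{[1]})}.
\end{equation}

Fix $I'$ and $\xi$. The kernel $e^{-i\xi(s-s')}\mathcal Q(s,s')/(s-s')$ is Hermitian, and it is bounded by \eqref{eq:Q}. Its integral over $I'\times I'$ is the limit of the integrals over $|s-s'|>r$ as $r\to0$. Truncated Hilbert transforms are uniformly bounded on $L^2(\R;L^2(\R^d))$, so this integral is $O(\norm f_{L^2(I';L^2)}\norm u_{L^2(I';L^2)})=O(\tau\Gamma)$. By \eqref{eq:Q},
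\begin{equation}\label{eq:hilbert}
2\operatorname{Re}\iint_{s<s'}e^{-i\xi(s-s')}\langle m_s\partial_\nu w_s,\ T_{s'-s}w_{s'}\rangle\,ds\,ds'=O(\tau\Gamma),
\end{equation}
where both variables range over $I'$. If we replace $m_s$ by $1$ and $T_{s'-s}$ by $T_0$, the left side becomes
\begin{equation}\label{eq:pos}
\sum_ic_i\norm{\partial_\nu W}^2_{L^2(F_i)}\gtrsim\norm{\partial_\nu W}_{L^2(M)}^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the errors.}
The replacement creates two errors of the form
\[
\mathcal E=\iint_{s<s'}e^{-i\xi(s-s')}\langle a_s,S_{s'-s}w_{s'}\rangle\,ds\,ds'.
\]
In the first, $a_s=(m_s-1)\partial_\nu w_s$ and $S_r=T_0$. In the second, $a_s=m_s\partial_\nu w_s$ and $S_r=T_r-T_0$. Extend $a_s$ and $w_s$ by zero outside $I'$. Plancherel's theorem in $s$ gives
\[
\mathcal E=\frac1{2\pi}\int_\R\bigl\langle\widehat a(\xi'),\ \widehat S(\xi-\xi')\,W(I',\xi')\bigr\rangle\,d\xi',\qquad
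\widehat S(\lambda)=\int_0^\tau e^{-i\lambda r}S_r\,dr .
\]
By \eqref{eq:abel}, $\norm{\widehat a(\xi')}\lesssim\tau X$ in the first case and $\norm{\widehat a(\xi')}\lesssim X$ in the second. One integration by parts in $r$, together with \eqref{eq:T}, shows that
\[
\norm{\widehat S(\lambda)w}_{L^2(M)}\lesssim\min(\tau,|\lambda|^{-1})\times
\begin{cases}\norm{\partial_\nu w}_{L^2(M)}&\text{in the first case},\\ \tau^{1/2}\norm{w}_{H^2(P^{[1]})}&\text{in the second}.\end{cases}
\]
So the range $|\xi-\xi'|\leq k^{10}$ contributes at most $C(\tau X^2+\tau^{1/2}XY_1)\log k$. By Cauchy--Schwarz, Plancherel and \eqref{eq:ws}, the remaining range contributes at most $Ck^{-10}\tau k^4\leq C\tau\Gamma$.

Combine this with \eqref{eq:hilbert} and \eqref{eq:pos}, take the supremum over $I'$ and $\xi$, and insert \eqref{eq:Y}. Since $(k\tau)^{1/2}\leq k^{-\varepsilon/2}$,
\[
X^2\lesssim\tau\Gamma+(k^{-\varepsilon/4}\log k)\,X^2+\tau\Gamma X .
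\]
The quantity $X$ is finite, so $X^2\lesssim\tau\Gamma$ for large $k$. Finally,
\[
\int_I\int_{M_s}\partial_\nu u_s\,\overline\Psi\,dS\,ds=\int_I\langle\partial_\nu w_s,\ m_s\Psi\circ\Phi_s\rangle_{L^2(M)}\,ds ,
\]
and \eqref{eq:abel} with $\xi=0$ gives the proposition.
\end{proof}

\section{Approximate Solutions near a Tube}\label{sec:approx}

Fix an admissible tube of type (a) or (b) in $P_{s_0}$, a sector $\alpha$, and $0<\varepsilon<\beta$. Let $n$ be a large term of the sequence attached to the tube. Let $I=[s_1,s_2]\subset J_0$ have length $\tau\leq n^{-1}$. In this section $\Omega$, $D_j$ and $K$ refer to the parameter $s_2$. Put
\[
k=k_n,\qquad\delta=n^{-\beta+\varepsilon},\qquad\Sh=(1+3\delta)\overline\Omega\setminus(1+\delta)\Omega .
\]
For large $n$ this shell lies in $\cO$. Constants do not depend on $n$ or $I$.

The first lemma says that every ray over the shell soon misses an aperture, and that only a small part of the moving faces lies near the tube.

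\begin{lemma}\label{lem:cover}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item There is $N\lesssim n^{1-2\beta}$ such that every $x\in\Sh$ satisfies $\dist(x,D_j)\geq r_0\delta/2$ for some $0\leq j\leq N$.
\item For $s\in I$ and $0\leq j<p$, the set $\sigma_jM_s$ is disjoint from $\Omega_s\times\R$. Its intersection with $(1+3\delta)\overline\Omega\times\R$ has surface measure $O(n^{\beta-1+2\varepsilon})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $D_j$ contains $B(0,r_0)$. For (1) it is therefore enough to find $j$ with $x\notin(1+\delta/2)\operatorname{int}D_j$. In case (a), $\Omega$ is the intersection of the interiors of the $D_j$ with $0\leq j<p\operatorname{ord}(R)$, and the claim follows.

In case (b), $\Omega$ is a disc of radius $a$, and $D_{j_0}\subset\{x\cdot e\leq a\}$ for some $0\leq j_0<p$ and some unit vector $e$. Let $q=n^{1/5}$. Since $q$ is the denominator of a convergent, the vectors $R^le$, $0\leq l<q$, are $4\pi/q$-dense in the circle. For some such $l$,
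\[
x\cdot R^le\geq a(1+\delta)\cos(4\pi/q)\geq a(1+\delta/2),
\]
because $\delta=q^{-2}n^\varepsilon$. Take $j=j_0+pl$ and $N=pq$.

The first statement in (2) follows from \eqref{eq:ends}, since lines over $\Omega_s$ meet the apertures at relative interior points. By (A3), the image under $\sigma_j$ of a moving face is a graph of bounded slope over its projection to $\R^{d-1}$. By Lemma~\ref{lem:geom}(1), the set $(1+3\delta)\overline\Omega\setminus\Omega_s$ has measure $O(\delta)$. This settles case (a). In case (b) the projection is convex and misses the disc $\Omega_s$, so a line separates them. The relevant part of the projection thus lies in a circular segment of height $O(\delta)$. Its area is $O(\delta^{3/2})=O(n^{-3/5+2\varepsilon})$.
\end{proof}

Write $e\in\Sigma(B)$ if $e$ is smooth, equivariant and supported in $\Sh\times\R$, and
\[
|D^l(e^{-iky}e)|\leq C_lB\delta^{-l}\qquad\text{for all }l\geq0 .
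\]
This is a condition on families of functions, with the $C_l$ independent of $n$ and $I$.

\begin{lemma}\label{lem:solve}
Let $\mu$ range over a bounded subset of $\R$, let $B\leq1$, and let $e\in\Sigma(B\delta^{-2})$. There is $w\in\Sigma(B)$ such that
\[
|(\Delta+k^2+\mu)w-e|\leq Cn^{-2}\quad\text{on }K .
\]
\end{lemma}

\begin{proof}
We solve the transport equation along each ray, stopping at a place where the ray lies outside $K$.

Take a partition of unity $(\chi_m)$ near $\Sh$, with bounded overlap and $|D^l\chi_m|\lesssim\delta^{-l}$, subordinate to balls of radius $r_0\delta/4$ centered in $\Sh$. By Lemma~\ref{lem:cover}(1), for each $m$ there is $0\leq j(m)\leq N$ such that $\dist(x,D_{j(m)})\geq r_0\delta/4$ on the support of $\chi_m$. By Lemma~\ref{lem:geom}(3), there is $c>0$ such that
\begin{equation}\label{eq:gap}
|y-y_{j(m)}(x)|>c\delta\qquad\text{whenever }(x,y)\in K\text{ and }x\in\Sh\cap\operatorname{supp}\chi_m .
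\end{equation}
Choose $\zeta\in C_c^\infty(\R)$ with $\sum_{l\in\Z}\zeta(y+lL)=1$. Choose a smooth function $H$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
\begin{align*}
a_m(x,y)&=\chi_m(x)\zeta(y)e^{-iky}e(x,y),\\
b_m(x,y)&=\int_{-\infty}^ya_m(x,y')\,dy'-H\Bigl(\frac{y-y_{j(m)}(x)}{c\delta}\Bigr)\int_\R a_m(x,y')\,dy' .
\end{align*}
By \eqref{eq:gap}, $\partial_yb_m=a_m$ on $K$. The slopes of the $y_j$ are uniformly bounded. So $b=\sum_mb_m$ is supported in $\Sh\times[-CN,CN]$ and satisfies $|D^lb|\lesssim B\delta^{-2-l}$. Set
\[
w_1=\sum_{l\in\Z}(-1)^{pl}\Bigl(\frac{e^{iky}b}{2ik}\Bigr)\circ g^l,\qquad
e_1=\sum_{l\in\Z}(-1)^{pl}\Bigl(\frac{e^{iky}(\Delta+\mu)b}{2ik}\Bigr)\circ g^l .
\]
The set $K$ is $g$-invariant and $e$ is equivariant. Hence $(\Delta+k^2+\mu)w_1=e+e_1$ on $K$.

At each point only $O(N)$ terms of these sums are nonzero, and $N/(k\delta^2)\lesssim n^{-2\varepsilon}$. Therefore
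\[
w_1\in\Sigma(Bn^{-2\varepsilon}),\qquad e_1\in\Sigma(Bn^{-2\varepsilon}\delta^{-2}).
\]
Repeat the construction with $-e_1$ in place of $e$, and continue. After a number of steps depending only on $\varepsilon$, the error is $O(n^{-2})$. Let $w$ be the sum of the corrections.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:norm} gives $\norm{u_n}\to1$. The limit \eqref{eq:time} follows from \eqref{eq:main}, applied with an exponent between $\kappa$ and $\beta$. It remains to prove \eqref{eq:main}.

By monotonicity it suffices to treat rational $\kappa\in(0,1)$ with $\kappa\neq\beta$. There are countably many periodic itineraries, and the type of a tube and its sequence $n$ depend only on the itinerary. For a given itinerary, countably many intervals $J_0$ as in Section~\ref{sec:move} cover all but finitely many of the parameters for which the tube is admissible. So we may fix the itinerary, $J_0$, the sector $\alpha$ and the exponent $\kappa$.

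Let $\mu_1(s)\leq\mu_2(s)\leq\cdots$ be the Dirichlet eigenvalues of $\Omega_s$ in the sector $\alpha$. By Lemma~\ref{lem:geom}(1) and the min--max principle, each $\mu_m$ is Lipschitz in $s$. Fix $m$, and put
\[
\varepsilon=\frac{|\beta-\kappa|}7,\qquad\Gamma=n^{-\kappa},\qquad k=k_n .
\]
Let $\Pi_n$ be the spectral projector of $-\Delta_{P_s}$ onto $\{\lambda:|\lambda-k^2-\mu_m(s)|\leq\Gamma\}$. Divide $J_0$ into equal intervals $I=[s_1,s_2]$ of length $\tau\asymp n^{-1-\varepsilon}$, and use the notation of Section~\ref{sec:approx} on each of them.

Both halves of the proof use the following estimate. Let $\psi$ be smooth, equivariant and supported in $(1+3\delta)\overline\Omega\times\R$. Suppose that
\begin{equation}\label{eq:size}
|\psi|+n^{-1}|\nabla\psi|\lesssim B\qquad\text{outside }\Omega_{s_1}\times\R .
\end{equation}
Put $\Psi=\cJ\psi$. Let $E=k^2+O(1)$ be constant on $I$, let $\norm{G}_{L^2(P_{s_2})}\lesssim1$, and let
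\[
u_s=\Gamma(-\Delta_{P_s}-E-i\Gamma)^{-1}(G|_{P_s}).
\]
By Lemma~\ref{lem:geom}(2), Green's formula for $u_s$ and $\Psi$ has boundary terms only on $M_s$. By Lemma~\ref{lem:cover}(2),
\[
\norm{\Psi}_{L^2(M_s)}+\tau\norm{\nabla\Psi}_{L^2(M_s)}\lesssim Bn^{(\beta-1)/2+\varepsilon}.
\]
Proposition~\ref{prop:avg}, with frequency $\sqrt E$ and with $\varepsilon/2$ in place of $\varepsilon$, therefore gives
\begin{equation}\label{eq:key}
\Bigl|\frac1\tau\int_I\Bigl(\langle(\Delta+E)u_s,\Psi\rangle_{L^2(P_s)}-\langle u_s,(\Delta+E)\Psi\rangle_{L^2(P_s)}\Bigr)ds\Bigr|\lesssim B\,\Gamma^{1/2}n^{(\beta+3\varepsilon)/2}.
\end{equation}
Let $\chi_\delta$ be a radial mollifier supported in $B(0,r_0\delta)\subset\R^{d-1}$. Write $dm_{s,G}$ for the spectral measure of $G|_{P_s}$ with respect to $-\Delta_{P_s}$.

\subsection{The Case $\kappa<\beta$}

For each $I$, choose orthonormal eigenfunctions $\varphi_m^I$ of $\Omega=\Omega_{s_2}$ in the sector $\alpha$, with eigenvalues $\mu_m(s_2)$. Extended by zero, $\varphi_m^I$ is Lipschitz, with a constant that depends on $m$ but not on $I$. Indeed, it is uniformly bounded, a barrier at a supporting hyperplane gives $|\varphi_m^I|\lesssim\dist(\cdot,\partial\Omega)$, and interior gradient estimates apply. Put
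\[
f=\chi_\delta*\varphi_m^I\Bigl(\frac{\cdot}{1+2\delta}\Bigr),\qquad\mu=\frac{\mu_m(s_2)}{(1+2\delta)^2},\qquad E=k^2+\mu .
\]
Then $f$ belongs to the sector $\alpha$, and $(\Delta+\mu)f$ is supported in $\Sh$. The Lipschitz bound gives $e:=(\Delta+E)(fe^{iky})\in\Sigma(\delta^{-1})$. It also gives $f=O(\delta)$ outside $\Omega_{s_1}$, and $\nabla f=O(1)$.

Let $w\in\Sigma(\delta)$ be given by Lemma~\ref{lem:solve}, and set $\psi=fe^{iky}-w$. Then \eqref{eq:size} holds with $B=\delta$. For $s\in I$, the function $\Psi=\cJ\psi$ satisfies
\begin{equation}\label{eq:Psi}
(\Delta+E)\Psi=O(n^{-2})\ \text{ on }P_s,\qquad\norm{\Psi-\cJ(\varphi_m^Ie^{iky})}_{L^2(P_s)}\lesssim\delta .
\end{equation}
Apply \eqref{eq:key} with $G=\Psi$. By the spectral theorem,
\[
-\operatorname{Re}\langle(\Delta+E)u_s,\Psi\rangle=\Gamma\,\Theta_n(s),\qquad
\Theta_n(s):=\int\frac{(\lambda-E)^2}{(\lambda-E)^2+\Gamma^2}\,dm_{s,\Psi}(\lambda).
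\]
Summing over the intervals $I$, we find
\[
\int_{J_0}\Theta_n(s)\,ds\lesssim n^{-2}\Gamma^{-1}+\delta\,\Gamma^{-1/2}n^{(\beta+3\varepsilon)/2}\lesssim n^{-1}+n^{(\kappa-\beta+5\varepsilon)/2}\lesssim n^{-\varepsilon}.
\]
The sequence $n$ grows at least geometrically, so the right side is summable. Hence $\Theta_n(s)\to0$ for almost every $s$.

Since $|E-k^2-\mu_m(s)|\lesssim\delta=o(\Gamma)$, we have $\norm{(1-\Pi_n)\Psi}^2\leq5\Theta_n(s)$ for large $n$. Let $I_n$ be the interval containing $s$. By \eqref{eq:Psi}, for almost every $s$ and all $m$,
\begin{equation}\label{eq:conc}
\norm{(1-\Pi_n)\cJ(\varphi_m^{I_n}e^{ik_ny})}_{L^2(P_s)}\longrightarrow0 .
\end{equation}
Fix such an $s$, and an eigenvalue $\mu_*$ of $\Omega_s$ in the sector $\alpha$. By the Lipschitz bounds, every subsequence has a further subsequence along which the $\varphi_m^{I_n}$ with $\mu_m(s)=\mu_*$ converge uniformly. The limits are orthonormal, vanish outside $\Omega_s$, and solve the eigenvalue equation in $\Omega_s$. They therefore form a basis of the corresponding eigenspace in that sector. By \eqref{eq:fold} and \eqref{eq:conc}, $(1-\Pi_n)u_n\to0$ for every transverse mode in this eigenspace. This proves \eqref{eq:main} for $\kappa<\beta$.

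\subsection{The Case $\kappa>\beta$}

We now test against functions that do not vanish on the wall. Let $\phi\in C_c^\infty(\R^{d-1})$ belong to the sector $\alpha$, and put
\[
\chi=\chi_\delta*\mathbf 1_{(1+2\delta)\Omega},\qquad\mu=\mu_m(s_2),\qquad E=k^2+\mu .
\]
Then $e:=([\Delta,\chi]\phi)e^{iky}\in\Sigma(\delta^{-2})$. Let $w\in\Sigma(1)$ be given by Lemma~\ref{lem:solve}, and set $\psi=\chi\phi e^{iky}-w$. Then \eqref{eq:size} holds with $B=1$. For $s\in I$,
\[
(\Delta+E)\Psi=G+O(n^{-2})\ \text{ on }P_s,\qquad G:=\cJ\bigl(\chi\,((\Delta+\mu)\phi)\,e^{iky}\bigr).
\]
Apply \eqref{eq:key} with this $G$. We have $\langle(\Delta+E)u_s,\Psi\rangle=O(\Gamma)$, and
\[
\operatorname{Im}\langle u_s,G\rangle=\widetilde\Theta_n(s):=\int\frac{\Gamma^2}{(\lambda-E)^2+\Gamma^2}\,dm_{s,G}(\lambda).
\]
Consequently,
\[
\int_{J_0}\widetilde\Theta_n(s)\,ds\lesssim\Gamma+n^{(\beta-\kappa+3\varepsilon)/2}\lesssim n^{-\varepsilon},
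\]
and $\widetilde\Theta_n(s)\to0$ for almost every $s$.

Now $|E-k^2-\mu_m(s)|\lesssim\tau=o(\Gamma)$, so $\norm{\Pi_nG}^2\leq5\widetilde\Theta_n(s)$ for large $n$. As $n\to\infty$, the function $\chi\,(\Delta+\mu)\phi$ converges in $L^2$ to
\[
f_\phi=\mathbf 1_{\Omega_s}(\Delta+\mu_m(s))\phi .
\]
By \eqref{eq:fold}, $\Pi_n\cJ(f_\phi e^{ik_ny})\to0$. For almost every $s$ this holds for all $\phi$ in a countable $C^2$-dense family, and hence for all $\phi$.

The functions $f_\phi$ are dense in the sector $\alpha$ of $L^2(\Omega_s)$. Indeed, suppose that $h$ lies in this sector and is orthogonal to all of them. Projection onto the sector is an average over the closure of the group generated by $R$, so it preserves $C_c^\infty$ and commutes with $\Delta$. It follows that $h$, extended by zero, solves $(\Delta+\mu_m(s))h=0$ in $\R^{d-1}$. It has compact support, so $h=0$.

By density and \eqref{eq:fold}, $\Pi_nu_n\to0$ for every transverse mode in the sector with eigenvalue $\mu_m(s)$. This completes the proof of Theorem~\ref{thm:main}.\qed

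\section{From Confinement to the Failure of Observability and Controllability}\label{sec:control}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Duhamel's formula, null controllability in time $T$ means that the map
\[
L^2((0,T)\times\omega)\ni f\longmapsto\int_0^Te^{-it\Delta}\mathbf 1_\omega f(t)\,dt\in L^2(P_s)
\]
is onto. This holds exactly when its adjoint is bounded below, which is \eqref{eq:obs}. So assume \eqref{eq:obs}, and let $s$ be a parameter given by Theorem~\ref{thm:main}. For an admissible tube of type (a) or (b), put
\[
\omega_*=\{x\in\Omega:\ \sF(x,y)\in\omega\text{ for some }y\}.
\]
Apply \eqref{eq:obs} to $u_n$ and use \eqref{eq:time}. For every transverse mode we obtain
\begin{equation}\label{eq:shadow}
1\leq CT\limsup_n\norm{u_n}^2_{L^2(\omega)}\leq C'\int_{\omega_*}|\varphi|^2\,dx ,
\end{equation}
with $C'$ independent of $\varphi$. In particular $\omega_*$ is nonempty.

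Suppose that the tube has type (b) and that $\overline\omega$ misses its wall, which is compact. Since $\sF$ is $1$-Lipschitz, $\omega_*$ lies in a disc $\{r\leq a'\}$ with $a'<a$. In polar coordinates, let $\varphi_m$ be the normalized multiple of $J_m(j_mr/a)e^{im\vartheta}$, where $j_m$ is the first positive zero of the Bessel function $J_m$. These are transverse modes. Bounding the angular part of the energy by the total energy gives
\[
\int_\Omega\frac{a^2}{r^2}\,|\varphi_m|^2\,dx\leq\frac{j_m^2}{m^2}\longrightarrow1 .
\]
So the mass of $\varphi_m$ in $\{r\leq a'\}$ tends to zero, which contradicts \eqref{eq:shadow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(1) The four faces $e_i\cdot z=1$ are fixed, and the fifth face moves. The isometry $\varrho(z_1,z_2,z_3)=(z_2,-z_1,-z_3)$ sends $e_i$ to $e_{i+1}$, with indices modulo $4$. Let
\[
b_1=\tfrac15(2,2,1),\qquad b_{i+1}=\varrho b_i .
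\]
The numbers $e_i\cdot b_1$, for $i=1,\dots,4$, are $1,-\frac15,-\frac35,-\frac15$. So for $s>3/5$ each $b_i$ is interior to the face $e_i\cdot z=1$. The vectors $b_1-b_2=\frac15(0,4,2)$ and $b_1-b_4=\frac15(4,0,2)$ have equal length, and their sum is parallel to $e_1$. By symmetry, $b_1b_2b_3b_4$ is a periodic trajectory. It is the classical four-bounce orbit of the regular tetrahedron; see \cite{Bedaride}. None of its segments is orthogonal to $e_3$, so (A1) and (A3) hold.

Let $\rho$ be the linear reflection in $e_1^\perp$. The linear part of $g$ is $(\rho\varrho)^4$. The rotation $\rho\varrho$ has trace $-1/3$, so its angle $\theta_0$ satisfies $2\cos\theta_0=-4/3$. This is not an algebraic integer, so $\theta_0\notin\pi\mathbb Q$. The tube thus has type (b), and our trajectory is its axis.

To find its radius, let $v=(0,2,1)$. The distance from the line $b_1+\R v$ to the line $\{e_1\cdot z=1,\ e_i\cdot z=t\}$ equals
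\[
\frac{|t-e_i\cdot b_1|\;|v\cdot e_1|}{|(v\cdot e_i)e_1-(v\cdot e_1)e_i|}=|t-e_i\cdot b_1|\times\begin{cases}1/2,&i=2,4,\\ \sqrt{3/8},&i=3.\end{cases}
\]
By symmetry, in every aperture the edges of the original tetrahedron are at distance at least $3/5$ from the axis. The edges of the moving face are at distance $\sqrt{3/8}\,(s-3/5)$ in the first aperture, and at distance $(s-1/5)/2$ in the second and fourth. The third aperture does not meet the moving face. For $3/5<s<3/2$, the number $\sqrt{3/8}\,(s-3/5)$ is strictly smaller than all the others, so it is the radius $a$.

By \eqref{eq:ends}, $\cT$ therefore meets $\cS$ at a single point, interior to the edge $\{e_1\cdot z=1,\ e_3\cdot z=-s\}$. In particular (A2) holds. Exchanging the first two coordinates preserves $P_s$ and $\cT$, and it reverses this edge. So the point is $z_*$. The set $\overline{P_s}\setminus\cT$ is a neighborhood of $\cS\setminus\{z_*\}$ in $\overline{P_s}$ that misses the tube, and Theorem~\ref{thm:nec} applies.

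\smallskip
(2) Take an even number $p\geq\max(d-1,4)$. Let $b_1,\dots,b_p$ be the vertices of a regular polygon inscribed in the unit circle of a $2$-plane in $\R^d$. This polygon obeys the reflection law in the hyperplanes $b_j\cdot z=1$, and its holonomy is the identity. For small $a>0$, put
\[
D_j=\begin{cases}\{x\in[-2a,2a]^{d-1}:\ |x_j|\leq a\},&1\leq j\leq d-1,\\ [-2a,2a]^{d-1},&d\leq j\leq p.\end{cases}
\]
Let $F_j$ be the polytope around $b_j$ in the $j$th hyperplane whose unfolded image projects onto $D_j$. Let $P$ be the interior of the convex hull of the $F_j$. Then the $F_j$ are pairwise disjoint faces of $P$, and the tube has cross-section $(-a,a)^{d-1}$. The closed cube meets no face of codimension two of any $D_j$. By \eqref{eq:ends}, $\cT$ misses the $(d-3)$-skeleton of $P$.

Keep the hyperplanes of the $F_j$ fixed. Tilt the other faces slightly so that (A3) holds, and then move them outward by a small distance $s$. The fixed faces remain disjoint, and the tube changes little. The $(d-3)$-skeleton is the set of points lying on at least three faces, so it stays in a small neighborhood of the original one. Thus the tube is admissible and of type (a), and it still misses this skeleton. Theorem~\ref{thm:nec} applies for almost every small $s$.

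Finally, let $\mathcal K$ be a convex body in $\R^3$, and let $b_1,b_2$ be the endpoints of a diameter. The planes through them orthogonal to $b_1-b_2$ support $\mathcal K$. The construction above works with $p=2$ and these two planes. Adding finitely many interior points of $\mathcal K$ to the convex hull does not change $F_1$ or $F_2$. With enough such points and $a$ small, $P$ is as close to $\mathcal K$ as we wish.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Hassell} A. Hassell, Ergodic billiards that are not quantum unique ergodic, with an appendix by the author and L. Hillairet, Ann. of Math. (2) {\bf 171} (2010), 605--618.
\end{thebibliography}

\end{document}
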